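# Heavy Tailed Horseshoe Priors under Optional Stopping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Horseshoe-type priors have no atom at zero, and their ability to recognize a null mean is usually measured by the cumulative Kullback–Leibler risk $nR_n(0)$. We ask whether the sharper asymptote of the Heavy-tailed Horseshoe also keeps zero inside a credible interval that is inspected after every observation. Take normal data with mean zero and known variance, and any symmetric prior that charges every neighborhood of zero but not zero itself. We prove that the equal-tailed $1-\alpha$ interval almost surely excludes zero infinitely often, and that the probability of no exclusion by time $n$ is at most $\exp\{-(\frac{\alpha}{1-\alpha}-o(1))\,nR_n(0)\}$. The constant is sharp, and we characterize the priors in this class that attain it. The Heavy-tailed Horseshoe is one of them, with probability asymptotic to $c(\log n)^{-\alpha/(1-\alpha)}$. The Horseshoe with a fixed global parameter is not, and its probability decays polynomially in $n$.

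## 1 Introduction

Consider one normal mean that is observed repeatedly,
$$
y_k\mid\phi\stackrel{iid}{\sim}\mathcal N(\phi,1),\qquad \phi\sim\Pi .
$$
The true value is $\phi=0$ throughout, and $P$ and $E$ refer to this sampling distribution. We assume the following about the prior.

**(S)** $\Pi$ is a symmetric probability measure, $\Pi(\{0\})=0$, and $\Pi(|\phi|<\epsilon)>0$ for every $\epsilon>0$.

Fix $\alpha\in(0,1)$ and put $\kappa=\alpha/(1-\alpha)$. A *false discovery* occurs at time $n$ if one of the two signs of $\phi$ has posterior probability at most $\alpha/2$, so that zero is not interior to the equal-tailed credible interval. Let $N$ be the time of the first false discovery. Our subject is the effect of the prior near the origin on the tail of $N$.

### 1.1 Sampling to a Foregone Conclusion

Two cases are classical. Under a normal or flat prior, the law of the iterated logarithm gives $N<\infty$ almost surely (Robbins, 1952; Anscombe, 1954). The boundary for the partial sums then grows like $\sqrt n$, and exit times from square root boundaries have polynomial tails (Breiman, 1967). A prior with an atom at zero behaves differently: the probability of ever finding strong evidence against the atom is small (Kerridge, 1963; Cornfield, 1966).

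Priors with a sharp asymptote lie between these cases. Robbins and Siegmund (1970) used mixing densities with nearly non-integrable poles to construct boundaries that have a positive chance of never being crossed; see also Balsubramani (2026). Those tests threshold the mixture likelihood ratio, whereas a credible interval thresholds the ratio of its positive and negative halves. Ekström and Vaicenavicius (2015) study the posterior probability of the sign under a general prior, with Bayes optimal stopping as their aim.

For a given boundary growing between $\sqrt n$ and $\sqrt{2n\log\log n}$, Bass and Cranston (1983) obtain upper and lower bounds on the non-exit probability, and Uchiyama (1980) treats one-sided moving boundaries. Under (S) the boundary is only defined implicitly, and we impose no growth or regularity condition on it. We know of no earlier bound on the tail of $N$ that covers this class, or that links it to predictive risk.

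### 1.2 The Heavy Tailed Horseshoe Prior

Womack and Yang (2019) introduced the hierarchy
$$
\phi\mid\gamma,Z\sim\mathcal N\Big(0,\frac1{\gamma Z}\Big),\qquad \gamma\mid p,\omega\sim\text{Gamma}(p,\omega),\qquad \omega\mid p\sim\text{Gamma}(1-p,1).\tag{1}
$$
The choice $p=1/2$ is the Horseshoe (HS) of Carvalho et al. (2010), and two further gamma layers give the HS+ of Bhadra et al. (2017). A uniform $p$ gives the Heavy-tailed Horseshoe (HTHS) and its variant HTHS+, for which $\log\gamma$ is Cauchy with scale $\pi$ and $2\pi$ respectively.

Let $R_n(0)$ be the Cesàro average Kullback–Leibler (K-L) risk of the first $n$ predictive densities. Theorem 3 of Womack and Yang gives $nR_n(0)=o(\log n)$ for the HTHS(+), against order $\log n$ for the HS(+). An atom at zero would give a bounded value. It is therefore natural to ask whether the HTHS also shares the atom's resistance to optional stopping.

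We show that no prior satisfying (S) does. The K-L risk forces false discoveries at a rate of at least $\kappa$ per unit of cumulative risk, in the sense of the tail exponent of $N$, and the HTHS attains this lowest rate.

## 2 Theoretical Properties

This section states the results, and the Appendix proves them. Define
$$
G(t)=\int e^{-t\phi^2/2}\,\Pi(d\phi),\qquad \Pi_t(d\phi)=\frac{e^{-t\phi^2/2}\,\Pi(d\phi)}{G(t)},\qquad a(t)=\int|\phi|\,d\Pi_t .
$$
Thus $\Pi_t$ is the posterior after $t$ observations that sum to zero. The prior enters through
$$
D(t)=-\log G(t)=\frac12\int_0^t\!\!\int\phi^2\,d\Pi_s\,ds,\qquad Q(t)=\int_0^t a(s)^2\,ds,\qquad A=\kappa D+\frac{\kappa(1+\kappa)}2Q .
$$
The function $D$ is increasing and concave, and $0\le Q'\le 2D'$. Under (S), $D(t)\to\infty$ and $D(t)=o(t)$. The familiar relation between risk and local prior mass (Clarke and Barron, 1990) takes the form
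$$
D(n)-\sqrt{2D(n)}\le nR_n(0)\le D(n).\tag{2}
$$

### 2.1 Continuous Monitoring

Embed the partial sums $W_n=y_1+\dots+y_n$ in a standard Brownian motion $W_t$. Let $T\le N$ be the first real time at which a false discovery occurs.

**Theorem 1.** *There is a constant $C$, depending only on $\alpha$, such that for every prior satisfying (S) and every $t>0$,*
$$
\exp\Big\{-\kappa D(t)-C\big(1+\sqrt{D(t)Q(t)}\big)\Big\}\le P(T>t)\le 2e\,\big(1+A(t)\big)\,e^{-A(t)} .
$$

These bounds are nonasymptotic, and the prior need not have a density or any moments. They show that $-\log P(T>t)$ is always of order $D(t)$ as $t\to\infty$, and that $Q$ governs its excess over $\kappa D(t)$.

### 2.2 K-L Risk and False Discoveries

We return to inspection at integer times. Let $N_j$ be the first false discovery at or after time $j$, so that $N=N_0$.

**Theorem 2.** *Assume (S).*

*(i) As $n\to\infty$, uniformly in $0\le j\le n$,*
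$$
\log P(N_j>n)\le-\{A(n)-A(j)\}+o(D(n)).
$$
*In particular, there are almost surely infinitely many false discoveries.*

*(ii) We have*
$$
\frac{\alpha}{1-\alpha}\le\liminf_{n\to\infty}\frac{-\log P(N>n)}{nR_n(0)}\le\limsup_{n\to\infty}\frac{-\log P(N>n)}{nR_n(0)}<\infty .
$$
*The ratio converges to $\alpha/(1-\alpha)$ if and only if $Q(n)=o(D(n))$.*

*(iii) The condition $Q(n)=o(D(n))$ holds if $G$ is slowly varying at infinity, and it implies $nR_n(0)=o(\log n)$.*

The condition $Q=o(D)$ says that, on average over time, the squared mean of $|\phi|$ under $\Pi_t$ is negligible next to its second moment. This is how a narrow spike with a rare slab behaves. By part (iii), the super-efficiency found by Womack and Yang is necessary for attaining the constant.

The HS(+) with fixed $Z$ has $D(n)\sim\frac12\log n$, so it does not attain the constant, and $P(N>n)\le n^{-\kappa/2+o(1)}$. By part (i), for every $\beta>1$ it makes a false discovery between times $n$ and $n^\beta$ with probability tending to one.

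### 2.3 Exact Asymptotics

For an asymptote as sharp as that of the HTHS, the error in the exponent can be removed.

**Theorem 3.** *Assume (S) and*
$$
D'(t)=O\big(1/(t\log t)\big)\quad\text{as }t\to\infty.\tag{3}
$$
*Then there is a constant $c\in(0,\infty)$, depending on $\Pi$ and $\alpha$, such that*
$$
P(N>n)\sim c\,G(n)^\kappa\sim c\,e^{-\kappa\, nR_n(0)} .
$$
*Moreover, as $j\to\infty$, uniformly in $n\ge j$,*
$$
P(N_j>n)=\Big(\frac{G(n)}{G(j)}\Big)^{\kappa}\Big\{1+O\big((\log j)^{-1/5}\big)\Big\}.
$$

The next section shows that the HTHS(+) satisfies (3) with $G(n)$ asymptotic to a multiple of $1/\log n$. Hence $P(N>n)\sim c'(\log n)^{-\kappa}$. A false discovery is certain, but $N$ has no finite moment of any positive order.

## 3 Extension

The same analysis applies to other priors on the shape $p$, and it allows a prior on the global parameter.

**Theorem 4.** *Let $Z$ be fixed, or independent of $\gamma$ with a gamma distribution or a beta distribution of the second kind. In (1), let $p$ have a density $\rho$ with $\rho(1-q)\sim q^{b-1}L(1/q)$ as $q\downarrow0$, where $b>0$ and $L$ is slowly varying. Then (3) holds and $G(n)\sim\Gamma(b)L(\log n)(\log n)^{-b}$. Consequently, for some $c\in(0,\infty)$ and every $\beta>1$,*
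$$
P(N>n)\sim c\,\Big\{\frac{L(\log n)}{(\log n)^{b}}\Big\}^{\kappa},\qquad P(N_n\le n^\beta)\to1-\beta^{-b\kappa}.
$$
*The same conclusions hold for the HTHS+ with $b=1$ and $L=2$.*

The HTHS has $b=1$ and $L=1$. The asymmetric variant $\text{HTHS}_\lambda$ of Womack and Yang has
$$
\rho(p)=\int_0^\infty\frac{\lambda p^{\lambda-1}}{(1+\lambda)^{2}}\,d\lambda\sim\log\frac1{1-p}\quad\text{as }p\uparrow1,
$$
so $b=1$ and $L=\log$. The limiting error over a window depends on the prior only through $b$.

## 4 Comparison

The table collects the results for fixed $Z$. The constants $c$ differ between rows.

| Prior | $P(N>n)$ | $\lim P(N_n\le n^2)$ | Limit at $\alpha=0.05$ |
|---|---|---|---|
| HS, HS+ | $\le n^{-\kappa/2+o(1)}$ | $1$ | $1$ |
| HTHS, HTHS+ | $\sim c(\log n)^{-\kappa}$ | $1-2^{-\kappa}$ | $0.036$ |
| $\text{HTHS}_\lambda$ | $\sim c(\log\log n/\log n)^{\kappa}$ | $1-2^{-\kappa}$ | $0.036$ |

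Thus a 95% HTHS interval can be inspected at every sample size from $n$ to $n^2$ with a limiting total error below 5%. The error bound in Theorem 3 decays slowly, so these limits should not be read as calibrations for moderate $n$.

## 5 Conclusion

For a single normal mean with known variance and a prior satisfying (S), the K-L risk at the origin determines the order of $\log P(N>n)$. The smallest possible constant of proportionality is $\alpha/(1-\alpha)$. Mixing on the shape parameter as in the HTHS attains this constant and turns the polynomial tail of $N$ into a logarithmic one, although it cannot prevent an eventual false discovery. Unknown variance and the joint monitoring of many means are not treated here.

## Appendix: Proofs

Constants $C$ may change from line to line. In A.2 they depend only on $\alpha$, and afterwards they may also depend on $\Pi$. We write $\mathcal F_t$ for the Brownian filtration.

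### A.1 Two Martingales

Put
$$
X_t^\pm=\int e^{\pm|\phi|W_t-t\phi^2/2}\,d\Pi,\qquad m_t^\pm=\frac1{X_t^\pm}\int|\phi|\,e^{\pm|\phi|W_t-t\phi^2/2}\,d\Pi .
$$
The $X^\pm$ are positive continuous martingales started at $1$, and $dX^\pm=\pm m^\pm X^\pm dW$. By symmetry of $\Pi$, the posterior odds of $\phi>0$ are $X^+/X^-$.

Let $x$ and $z$ be the larger and the smaller of $X^\pm$, and let $m$ and $v$ be the corresponding values of $m^\pm$. Put $r=x/z$ and $M=(x+z)/2$. A false discovery is the event
$$
r\ge K:=1+2/\kappa .
$$

For $t>0$ we have
$$
z\le G\le M\le x,\qquad v\le a\le m,\qquad rmv\ge a^2,\tag{4}
$$
$$
m^2\le\frac4t\Big(\frac{W_t^2}t+D(t)\Big).\tag{5}
$$
The first chain in (4) is $e^{-u}\le1\le\cosh u\le e^u$ with $u=|\phi W_t|$. The second holds because reweighting by an increasing function of $|\phi|$ increases its mean. The same fact shows that $a$ is nonincreasing. For the third, Cauchy–Schwarz gives $(xm)(zv)\ge(aG)^2\ge a^2z^2$. For (5), Jensen's inequality and $|\phi W_t|-t\phi^2/4\le W_t^2/t$ give
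$$
e^{tm^2/4}\le x^{-1}\int e^{|\phi W_t|-t\phi^2/4}\,d\Pi\le e^{W_t^2/t}/G(t).
$$

*Proof of (2).* The chain rule gives $nR_n(0)=-E\log M_n$, which is at most $D(n)$ by (4). For $\epsilon\in(0,1]$, the inequality $|\phi W_n|\le\epsilon n\phi^2/2+W_n^2/(2\epsilon n)$ and Jensen's inequality give
$$
M_n\le e^{W_n^2/(2\epsilon n)}G(n)^{1-\epsilon}.
$$
Hence $nR_n(0)\ge(1-\epsilon)D(n)-1/(2\epsilon)$. Take $\epsilon=(2D(n))^{-1/2}$ if $D(n)\ge1/2$. Otherwise the lower bound in (2) is negative. ∎

### A.2 Proof of Theorem 1

For $\theta>0$ define
$$
\Psi=z^{-\theta}\psi,\qquad \psi=1-\frac\theta2(r-1)=1-\theta\Big(\frac Mz-1\Big).
$$
If $z$ were the running minimum of $M$, this would be one of the local martingales of Azéma and Yor (1979). We use it as a special function of two martingales, in the manner of Burkholder (1984). Its drift has a sign because $X^+$ and $X^-$ always move in opposite directions.

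**Lemma 1.** *With $d\tilde W=\operatorname{sgn}(W)\,dW$,*
$$
d\Psi=-\frac\theta2z^{-\theta}\{r(m+v)-2\psi v\}\,d\tilde W-\frac{\theta(1+\theta)}2z^{-\theta}h\,dt,
$$
*where $h=rmv+(1+\theta/2)(r-1)v^2$ satisfies $a^2\le h\le(1+\theta/2)\,rv(m+v)$.*

*Proof.* On $x\ge z$ the partial derivatives are
$$
\Psi_x=-\tfrac\theta2z^{-\theta-1},\qquad \Psi_z=z^{-\theta-1}\big(\tfrac\theta2r-\theta\psi\big),\qquad \Psi_{xx}=0,
$$
$$
\Psi_{xz}=\tfrac{\theta(1+\theta)}2z^{-\theta-2},\qquad \Psi_{zz}=-\tfrac{\theta(1+\theta)(2+\theta)}2z^{-\theta-2}(r-1).
$$
On the diagonal, $\Psi_x=\Psi_z$ and $\Psi_{xx}=\Psi_{zz}$. So $\Psi$ is a $C^2$ function of $(X^+,X^-)$, and Itô's formula gives the stated expression. The bounds on $h$ follow from (4) and $r\ge1$. ∎

*Upper bound.* Let $0<\theta<\kappa$, and put
$$
A_\theta=\theta D+\tfrac{\theta(1+\theta)}2Q,\qquad U=\Psi\, e^{\theta(1+\theta)Q/2}.
$$
Since $\Psi\le z^{-\theta}$ and $h\ge a^2$, Lemma 1 shows that $U$ is a local supermartingale with $U_0=1$. It is nonnegative while $r\le1+2/\theta$. By (4) we have $G/r\le z\le G$, and therefore
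$$
(1-\theta/\kappa)\,e^{A_\theta(t)}\le U_t\le K^\theta e^{A_\theta(t)}\qquad\text{when }r_t\le K.\tag{6}
$$
Stopping at $T\wedge t$ gives $P(T>t)\le(1-\theta/\kappa)^{-1}e^{-A_\theta(t)}$. For $\theta=(1-\epsilon)\kappa$ we have
$$
A_\theta\ge(1-\epsilon)^2A\ge(1-2\epsilon)A.\tag{7}
$$
The choice $\epsilon=1/\{2(1+A(t))\}$ proves the upper bound.

*Lower bound.* Let $\theta=\kappa$. Then $\psi>0$ before $T$, and $\psi=0$ at $T$. Before $T$, put $\xi=r(m+v)/\psi-2v$ and $c_0=\kappa(1+\kappa)(2+\kappa)/4$. By Lemma 1, $d\Psi/\Psi$ has diffusion coefficient $-\kappa\xi/2$ and drift at least $-c_0v(\xi+2v)$.

Let $\epsilon\in(0,1]$. The drift of $\Psi^{1+\epsilon}$, divided by $(1+\epsilon)\Psi^{1+\epsilon}$, is at least
$$
\frac{\epsilon\kappa^2}8\xi^2-c_0v(\xi+2v)\ge-\Big(\frac{2c_0^2}{\epsilon\kappa^2}+2c_0\Big)v^2 .
$$
Since $v\le a$, there is a $C$ for which $\Psi^{1+\epsilon}e^{CQ/\epsilon}$ is a local submartingale before $T$. On $[0,t\wedge T]$ it is continuous and bounded, because $0\le\Psi\le(K/G(t))^\kappa$. It vanishes at $T$, so
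$$
1\le P(T>t)\,\big(K/G(t)\big)^{\kappa(1+\epsilon)}e^{CQ(t)/\epsilon}.
$$
Take $\epsilon=\{Q(t)/(2D(t))\}^{1/2}$, which lies in $(0,1]$. ∎

### A.3 Proof of Theorem 2

We must control crossings that happen between integer times. Put $\Lambda=\log(X^+/X^-)$, so that $|\Lambda|=\log r$, and let
$$
\sigma_k(\delta)=\inf\{t\ge k:|\Lambda_t-\Lambda_k|\ge\delta\}.
$$

**Lemma 2.** *There is an absolute constant $C$ such that, for $k\ge1$, $\eta>0$ and $\delta\in(0,1]$,*
$$
P\Big(\sigma_k(\delta)\le k+1,\ \sup_{k\le t\le k+1}\{W_t^2/t+D(t)\}\le\eta\ \Big|\ \mathcal F_k\Big)\le C\delta^{-4}(\eta/k)^2 .
$$

*Proof.* We may assume $\eta\le k$. The process $\Lambda$ has diffusion coefficient $m+v$, and its drift is at most $(m+v)^2/2$ in absolute value. Stop it when $W_t^2/t+D(t)$ first exceeds $\eta$ after time $k$. Until then $(m+v)^2\le16\eta/k$, by (4) and (5). The Burkholder–Davis–Gundy inequality bounds the conditional fourth moment of the maximal stopped increment by $C(\eta/k)^2$. Markov's inequality finishes the proof. ∎

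*Part (i).* Put $B=\kappa(2+\kappa)$, so that $A'\le BD'$. Fix $\theta\in(0,\kappa)$, $\nu\ge1$, and $\delta\in(0,1]$ with $Ke^\delta\le1+2/\theta$. The constants below may depend on $\theta$, but not on $\nu$, $j$ or $n$.

Put $d=D(n)$ and $i=\max(j,\lceil\nu d\rceil)$. For large $n$ we have $d\ge1$ and $i\le n$. Let $\zeta$ be the first $t\ge i$ with $W_t^2\ge t(4Bd+8\log t)$. The Gaussian maximal inequality gives
$$
P(\zeta<\infty)\le\sum_{k\ge1}2\exp\Big\{-\frac{k(4Bd+8\log k)}{2(k+1)}\Big\}\le4e^{-Bd}\le4e^{-A(n)}.
$$

For $i\le k\le n$, let $\mathcal E_k=\{N_i>k,\ \zeta>k\}$ and $\sigma_k=\sigma_k(\delta)$. On $\mathcal E_k$, the process $U$ is a nonnegative supermartingale from time $k$ to time $\sigma_k$. On $\mathcal E_{k+1}$, (6) gives $U_{k+1}\le CU_k$, because $A_\theta(k+1)-A_\theta(k)\le BD(1)$ by concavity of $D$. Hence, for $i\le k<n$,
$$
\begin{aligned}
E[U_{k+1};\mathcal E_{k+1}]&\le E[U_{(k+1)\wedge\sigma_k};\mathcal E_k]+C\,E[U_k;\mathcal E_k,\ \sigma_k\le k+1<\zeta]\\
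&\le\Big\{1+C\frac{(d+\log k)^2}{k^2}\Big\}E[U_k;\mathcal E_k].
\end{aligned}
$$
The last step uses Lemma 2 with $\eta=(4B+1)d+8\log(k+1)$.

The sum of $(d+\log k)^2/k^2$ over $k\ge\nu d$ is at most $C(1+d/\nu)$. Iterating, and using (6) at times $i$ and $n$, we obtain
$$
P(N_j>n)\le P(N_i>n)\le C\exp\{-A_\theta(n)+A_\theta(i)+Cd/\nu\}+4e^{-A(n)}.
$$
Since $D(t)=o(t)$, we have $A_\theta(i)\le A(j)+BD(\lceil\nu d\rceil)=A(j)+o(d)$. By (7), $A_\theta(n)\ge A(n)-2(1-\theta/\kappa)Bd$. Letting $n\to\infty$, then $\nu\to\infty$, and then $\theta\uparrow\kappa$ proves the inequality. It follows that $P(N_j=\infty)=0$ for every $j$.

*Part (ii).* Part (i), Theorem 1 and $T\le N$ give
$$
\kappa D+\frac{\kappa(1+\kappa)}2Q-o(D)\le-\log P(N>n)\le\kappa D+C(1+\sqrt{DQ}),
$$
with $D$ and $Q$ evaluated at $n$. All the claims follow, because $Q\le2D$ and $nR_n(0)\sim D(n)$ by (2).

*Part (iii).* Suppose that $G$ is slowly varying, and fix $\delta\in(0,1)$. By Cauchy–Schwarz,
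$$
\tfrac12a(t)^2\le\int_{t\phi^2\le\delta}\phi^2\,d\Pi_t+2D'(t)\,\Pi_t(t\phi^2>\delta).
$$
Markov's inequality gives
$$
\Pi_t(t\phi^2>\delta)\le\frac{1-G(2t)/G(t)}{1-e^{-\delta/2}}\to0,
$$
so the second term integrates over $[0,n]$ to $o(D(n))$. The first integrates to
$$
\int\Pi(d\phi)\int_0^{n\wedge(\delta/\phi^2)}\frac{\phi^2e^{-t\phi^2/2}}{G(t)}\,dt .
$$
If $n\phi^2\ge1$, then because $1/G$ is increasing, the inner integral is at most
$$
\delta\int_0^{1/\phi^2}\frac{\phi^2}{G(t)}\,dt\le\delta\sqrt e\int_0^n\frac{\phi^2e^{-t\phi^2/2}}{G(t)}\,dt .
$$
These $\phi$ contribute at most $2\delta\sqrt e\,D(n)$. The others contribute at most $\Pi(n\phi^2<1)/G(n)\le\sqrt e$. As $\delta$ is arbitrary, $Q=o(D)$.

For the last claim, define $t_k$ by $D(t_k)=k$ and put $\Delta_k=t_{k+1}-t_k$. For $k\ge1$, the inequality $1-e^{-u^2/2}\le|u|$ gives
$$
1-e^{-1}=\int(1-e^{-\Delta_k\phi^2/2})\,d\Pi_{t_k}\le\sqrt{\Delta_k}\,a(t_k),
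$$
so $a(t_k)^2\ge1/(3\Delta_k)$. For large $n$ let $J=\lfloor D(n)\rfloor-1$, so that $\Delta_J\le n$. The monotonicity of $a$ and the arithmetic–geometric mean inequality give
$$
Q(n)\ge\frac13\sum_{k=1}^J\frac{\Delta_{k-1}}{\Delta_k}\ge\frac J3\Big(\frac{\Delta_0}n\Big)^{1/J}.
$$
If $Q(n)=o(D(n))$, this forces $(\log n)/J\to\infty$. Thus $nR_n(0)\le D(n)=o(\log n)$. ∎

### A.4 Proof of Theorem 3

Take $\theta=\kappa$ in $\Psi$. Write $\ell=\log t$ and $g_j(t)=(G(t)/G(j))^\kappa$. All estimates below hold as $t\to\infty$, uniformly in integers $0\le j\le t$.

*Step 1: typical data.* Condition (3) gives $D(t)=O(\log\ell)$ and $D(t)-D(\lfloor\sqrt t\rfloor)=O(1)$. In particular $g_j(t)\ge G(t)^\kappa\ge\ell^{-C}$. The identity $\sqrt{2\pi}\,|\phi|=\int_0^\infty(1-e^{-u\phi^2/2})u^{-3/2}du$ gives
$$
a(t)=\frac1{\sqrt{2\pi}}\int_0^\infty\Big(1-\frac{G(t+u)}{G(t)}\Big)\frac{du}{u^{3/2}}\le\frac C\ell\int_0^\infty\log\Big(1+\frac ut\Big)\frac{du}{u^{3/2}}\le\frac C{\sqrt t\,\ell}.\tag{8}
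$$

Let $F_t=\{W_t^2\le\frac12t\log\ell\}$, so that $P(F_t^c)\le2\ell^{-1/4}$. On $F_t$, (8) gives
$$
xm\le e^{W_t^2/t}a(t/2)G(t/2)\le CG(t)(t\ell)^{-1/2}.
$$
We also have $0\le G-z\le x-G\le|W_t|\,xm$. Therefore, on $F_t$,
$$
m\le C(t\ell)^{-1/2},\qquad r=1+O(\ell^{-1/3}),\qquad G^\kappa\Psi=1+O(\ell^{-1/3}).\tag{9}
$$

*Step 2: data without a false discovery are usually typical.* We claim that
$$
P(N_j>\lfloor t\rfloor)\le g_j(t)\,\ell^{o(1)},\qquad P(N_j>\lfloor t\rfloor,\ F_t^c)\le g_j(t)\,\ell^{-1/4+o(1)}.\tag{10}
$$
The first bound follows from Theorem 2(i). For the second, put $s=\lfloor\sqrt t\rfloor$. If $j\ge s$, then $g_j(t)$ is bounded below, and the bound on $P(F_t^c)$ suffices. If $j<s$, the event is contained in
$$
\Big\{N_j>s,\ |W_t-W_s|>\sqrt t\Big(\sqrt{\tfrac12\log\ell}-1\Big)\Big\}\cup\{|W_s|>\sqrt t\}.
$$
For the first set, use independence of increments, the first bound at time $s$, and $g_j(s)\le Cg_j(t)$. The second set has probability at most $2e^{-\sqrt t/2}$. This proves (10).

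It follows that
$$
E[m_t;\ N_j>\lfloor t\rfloor]\le g_j(t)\,t^{-1/2}\ell^{-1/4+o(1)}.\tag{11}
$$
Indeed, on $F_t$ we use (9) and (10). On $F_t^c\cap\{W_t^2\le t(\log\ell)^2\}$, (5) gives $m\le Ct^{-1/2}\log\ell$, and we use (10) again. By (5) and the Gaussian tail, the remaining event contributes $O(t^{-1/2}\ell^{-q})$ for every $q>0$.

*Step 3: the expectation of $\Psi$ stabilizes.* For integers $k\ge j$ define
$$
u_j(k)=G(j)^\kappa E[\Psi_k;\ N_j>k],\qquad p_j(k)=P(N_j>k)/g_j(k).
$$
On $\{N_j>k\}$ we have $0\le G(k)^\kappa\Psi_k\le K^\kappa$. So (9) and (10) give
$$
u_j(k)=p_j(k)+O\big((\log k)^{-1/5}\big).\tag{12}
$$

Let $\sigma=\sigma_k(k^{-1/8})$ and $\tau=\sigma\wedge(k+1)$. Lemma 2 with $\eta=9\log k$, together with the Gaussian maximal inequality, gives $P(\sigma\le k+1)=O(k^{-4/3})$.

On $\{N_j>k\}$ and for $k\le t\le\tau$, we have $r\le eK$. Hence $z^{-\kappa}$ and $|\Psi|$ are at most $CG(k)^{-\kappa}$, and $h\le Cam$. By (5), the stochastic integral in Lemma 1 over $[k,\tau]$ has mean zero on this event. Using (8) and (11), we get
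$$
G(j)^\kappa\big|E[\Psi_\tau-\Psi_k;\ N_j>k]\big|\le\frac C{g_j(k)}\int_k^{k+1}a(t)\,E[m_t;\ N_j>k]\,dt\le\frac C{k(\log k)^{6/5}} .
$$

It remains to compare $\Psi_{k+1}1\{N_j>k+1\}$ with $\Psi_\tau$ on $\{N_j>k\}$. If $\sigma\le k+1$, they differ by at most $CG(k)^{-\kappa}$. If $\sigma>k+1$, they agree unless $N_j=k+1$. In that case $K\le r_{k+1}\le K\exp(k^{-1/8})$, so they differ by at most $CG(k)^{-\kappa}k^{-1/8}$. Altogether, for large $k$,
$$
|u_j(k+1)-u_j(k)|\le\frac C{k(\log k)^{6/5}}+(\log k)^C\big\{k^{-4/3}+k^{-1/8}P(N_j=k+1)\big\}.
$$
Summing over $k\ge n$ and using (12), we find for large $n$ that
$$
|p_j(n')-p_j(n)|\le C(\log n)^{-1/5}\qquad\text{whenever }j\le n\le n'.\tag{13}
$$

*Step 4: conclusion.* By (9), $1\ge p_j(j)\ge P(F_j)\ge1-2(\log j)^{-1/4}$ for large $j$. So (13) with $n=j$ proves the statement about $N_j$. With $j=0$, it shows that $P(N>n)/G(n)^\kappa$ has a finite limit $c$.

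To see that $c>0$, fix $j$ so large that $p_j(n)\ge1/2$ for all $n\ge j$. For $k\ge1$, the event $\{r_k<K\}$ has the form $\{|W_k|<w_k\}$ with $0<w_k<\infty$. The conditional probability that $|W_k|<w_k$ for all $1\le k<j$, given $W_j=w$, is positive and continuous in $w$. It is therefore at least some $c_j>0$ on $|w|\le w_j$. The Markov property gives $P(N>n)\ge c_jP(N_j>n)$, and so $c>0$.

Finally, $\log x$ is convex in $|W_n|$ with derivative $m$. Hence
$$
0\le D(n)-nR_n(0)=E\log\{M_n/G(n)\}\le E[|W_n|\,m_n].
$$
The right side tends to zero, by (9) on $F_n$ and by (5) and Cauchy–Schwarz on $F_n^c$. ∎

### A.5 Proof of Theorem 4

In this subsection, probabilities refer to the prior. Given $p$, the variable $\log\gamma$ has density $\pi^{-1}\sin(\pi p)\,e^{pu}/(1+e^u)$. Its marginal density $f$ is therefore bounded. As $u\to\infty$, Karamata's Abelian theorem gives
$$
f(u)=\frac1{1+e^{-u}}\int_0^1e^{-qu}\,\frac{\sin\pi q}\pi\,\rho(1-q)\,dq\sim\Gamma(b+1)\,u^{-b-1}L(u).
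$$
For the HTHS+, $f(u)=2/(u^2+4\pi^2)$ has the same form with $b=1$ and $L=2$.

Let $V$ be independent of $(\gamma,Z)$ with $\Pr(V>u)=(1+e^u)^{-1/2}$. Put $Y=V+\log Z$ and $\ell=\log t$. Then
$$
G(t)=\mathbb E\Big(1+\frac t{\gamma Z}\Big)^{-1/2}=\Pr(\log\gamma+Y>\ell),\qquad -tG'(t)=\mathbb Ef(\ell-Y).\tag{14}
$$
Both tails of $Y$ are exponentially small. Splitting at $|Y|=\sqrt\ell$ and using the regular variation of $f$, we get $\mathbb Ef(\ell-Y)\sim f(\ell)$. Integration gives $G(t)\sim\Gamma(b)\ell^{-b}L(\ell)$, and so $tD'(t)\sim b/\ell$. Theorem 3 now applies, and $G(\lfloor n^\beta\rfloor)/G(n)\to\beta^{-b}$. ∎

Formula (14) also gives the relation $D(n)\sim\frac12\log n$ used for the HS(+) with fixed $Z$. There $\log\gamma$ and $V$ have exponential moments of every order in $(0,1/2)$, so $G(t)\le t^{-1/2+o(1)}$. The tail of $V$ alone gives the matching lower bound.

## References

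Anscombe, F. J. (1954). Fixed-sample-size analysis of sequential observations. *Biometrics* 10.

Azéma, J. and Yor, M. (1979). Une solution simple au problème de Skorokhod. *Séminaire de Probabilités XIII*.

Balsubramani, A. (2026). The multiply iterated law of the iterated logarithm: game-theoretic foundations of sequential detection boundaries. arXiv:2606.28324.

Bass, R. F. and Cranston, M. (1983). Brownian motion with lower class moving boundaries which grow faster than $t^{1/2}$. *Annals of Probability* 11.

Bhadra, A., Datta, J., Polson, N. G., and Willard, B. (2017). The horseshoe+ estimator of ultra-sparse signals. *Bayesian Analysis* 12.

Breiman, L. (1967). First exit times from a square root boundary. *Proceedings of the Fifth Berkeley Symposium*.

Burkholder, D. L. (1984). Boundary value problems and sharp inequalities for martingale transforms. *Annals of Probability* 12.

Carvalho, C. M., Polson, N. G., and Scott, J. G. (2010). The horseshoe estimator for sparse signals. *Biometrika* 97.

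Clarke, B. S. and Barron, A. R. (1990). Information-theoretic asymptotics of Bayes methods. *IEEE Transactions on Information Theory* 36.

Cornfield, J. (1966). A Bayesian test of some classical hypotheses, with applications to sequential clinical trials. *Journal of the American Statistical Association* 61.

Ekström, E. and Vaicenavicius, J. (2015). Bayesian sequential testing of the drift of a Brownian motion. arXiv:1509.00675.

Kerridge, D. (1963). Bounds for the frequency of misleading Bayes inferences. *Annals of Mathematical Statistics* 34.

Robbins, H. (1952). Some aspects of the sequential design of experiments. *Bulletin of the American Mathematical Society* 58.

Robbins, H. and Siegmund, D. (1970). Boundary crossing probabilities for the Wiener process and sample sums. *Annals of Mathematical Statistics* 41.

Uchiyama, K. (1980). Brownian first exit from and sojourn over one sided moving boundary and application. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 54.

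Womack, A. and Yang, Z. (2019). Heavy tailed horseshoe priors. arXiv:1903.00928.
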